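# Variational Limits of Unbiased and Multi-Shot BSDE Training for High-Dimensional PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers based on backward stochastic differential equations (BSDEs) can learn high-dimensional parabolic PDEs without computing Hessians. The bias of their Euler–Maruyama (EM) loss can be reduced by averaging $M$ shots, or removed by multiplying two independent errors. For a fixed smooth function, the debiased losses converge to the mean squared PDE residual. We show that, as minimization problems, they generally converge to something else. We compute their $\Gamma$-limit at every classical function. It is an iterated convex envelope of the squared residual, with a transition when $M$ is of order $1/h$, where $h$ is the time step. This gives a necessary and sufficient condition for a vanishing unbiased loss to identify the solution. The standard Hamilton–Jacobi–Bellman (HJB) benchmark violates the condition. A Hessian bound of order $1/h$ always restores identification, and this order is sharp.

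## 1. Introduction

Deep BSDE methods (Han et al., 2018; Raissi, 2024) learn the solution of a parabolic PDE along simulated diffusion paths. Park & Tu (2025) showed that the one-step EM loss contains an unwanted Hessian penalty. The Shotgun method (Xu & Zhang, 2025) and the Multi-Shot EM method divide this penalty by the number of shots. The Un-EM-BSDE method of Seo et al. (2026) removes it by multiplying two independent one-step errors. Seo et al. prove that this loss converges, for each fixed function, to the mean squared residual used by physics-informed neural networks (PINNs).

However, training does not keep the function fixed. It is therefore natural to ask whether the unbiased loss still determines the solution, or whether something useful was removed along with the bias.

We answer this question for uniformly parabolic semilinear equations and candidates with bounded gradient. On this class the PINN loss does control the error, so any failure is caused by the discrete loss. Table 1 summarizes the answer.

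**Table 1.** Limits as $h\to0$ and, where applicable, $M\to\infty$. For a fixed function, every row converges to the PINN loss $J_\infty$.

| Method | Variational limit | Vanishing loss identifies the solution |
|---|---|---|
| Multi-Shot EM, $Mh\to0$ | $J_\infty$ | always |
| Multi-Shot EM, $Mh\to1/\lambda\in(0,\infty)$ | $J_\lambda$ | always |
| Multi-Shot EM, $Mh\to\infty$ | $J_0$ | if and only if (F) |
| Shotgun | $J_0$ | if and only if (F) |
| Un-EM-BSDE | $J_0$ | if and only if (F) |

Our contributions are the following.

- We give an explicit formula for $J_\lambda$, in every dimension and for variable coefficients.
- We show that identification is equivalent to a flatness condition (F) on the level sets of the nonlinearity. When (F) fails, we find the exact order of curvature at which spurious limits appear.
- On the HJB benchmark, we determine all initial values compatible with a vanishing unbiased loss. We also prove that Shotgun minimizers stay a fixed distance from the solution for every $M$, whereas Multi-Shot minimizers converge when $1\ll M\le h^{-2}$.

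## 2. Related Work

**Debiased residual losses.** Multiplying independent residuals goes back to double sampling in reinforcement learning (Baird, 1995) and was applied to PINNs by Hu et al. (2025). Cai et al. (2025) train on conditional means of random differences and prove error estimates for linear equations. The consistency theorems of Park & Tu (2025) and Seo et al. (2026) have remainders that depend on the smoothness of the candidate. Zhao & Long (2026) obtain uniform estimates for a Hessian-corrected loss, under a regularity budget that is independent of $h$ and includes third derivatives. Our limit theorem assumes no bound on the candidates' Hessians, and our convergence theorem lets them grow like $1/h$.

**Residuals and errors.** A posteriori estimates for pathwise BSDE losses were proved by Bender & Steiner (2013) and Han & Long (2020). Our Lemma A.2 is the standard energy argument of that literature. Wang et al. (2022) showed that the exact $L^2$ residual can be unstable for HJB equations, an effect that our gradient bound excludes. For first-order Hamilton–Jacobi equations, folded functions can have small residual and wrong values (Esteve-Yagüe et al., 2026), and training can find them (Jimenez et al., 2026). There the equation itself has many almost-everywhere solutions. Here the equation is uniformly parabolic, and the loss creates the folding.

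**Relaxation.** We use $\Gamma$-convergence (Dal Maso, 1993), laminates (Ekeland & Temam, 1976; Dacorogna & Marcellini, 1999), and nonlinear test functions for Young measures (Tartar, 1979). These tools are classical. We know of no earlier computation of the variational limit of the debiased losses.

## 3. Preliminary

### 3.1 Problem setup

On $[0,T]\times\mathbb R^d$, consider
$$
\mathcal Lu:=\partial_tu+\mu\cdot\nabla u+\tfrac12\operatorname{Tr}[\sigma^T(\nabla^2u)\sigma]=\phi(t,x,u,\nabla u),\qquad u(T,\cdot)=g. \tag{1}
$$
Fix $K>0$ and let $B=\{z:|z|\le K\}$. Let $\mathcal V$ consist of the functions $v\in C^{1,2}$ such that $v(T,\cdot)=g$, $\sup|\nabla v|<K$, and $\partial_tv,\nabla v,\nabla^2v$ are bounded and uniformly continuous. Write $R_v=\mathcal Lv-\phi(t,x,v,\nabla v)$.

**Standing assumption.** The coefficients $\mu,\sigma$ are bounded and Lipschitz, and $\sigma\sigma^T\ge c_0I$ with $c_0>0$. The driver $\phi$ is Lipschitz on $[0,T]\times\mathbb R^d\times\mathbb R\times B$. Equation (1) has a solution $u^*\in\mathcal V$.

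Let $h=T/N\le1$ and $t_n=nh$. The EM chain is
$$
F_n(x)=x+\mu(t_n,x)h+\sigma(t_n,x)\Delta W_n,\qquad \hat X_{n+1}=F_n(\hat X_n),\qquad \hat X_0=x_0 .
$$
The candidate class $\mathcal A_h$ consists of all sequences $u=(u_0,\dots,u_N)$ of $C^2$ functions with $u_N=g$ and $|\nabla u_n|\le K$. It models networks of unrestricted size with a hard terminal constraint and bounded input gradient. We regard $v\in\mathcal V$ as a candidate by setting $v_n=v(t_n,\cdot)$. Define
$$
\langle f\rangle=\frac1N\sum_{n<N}\mathbb Ef_n(\hat X_n),\qquad \|f\|^2=\langle|f|^2\rangle,\qquad \mathcal E(u)=\max_n\mathbb E|(u_n-u_n^*)(\hat X_n)|^2 .
$$
In particular, $\mathcal E(u)\ge|u_0(x_0)-u^*(0,x_0)|^2$.

Let $X$ be the diffusion with coefficients $\mu,\sigma$ started at $x_0$. Let $\pi$ be the law of $(t,X_t)$ for $t$ uniform on $[0,T]$. The PINN loss is $J_\infty(v)=\int R_v^2\,d\pi$.

### 3.2 Decomposition of the BSDE losses

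Put $P_nf(x)=\mathbb Ef(F_n(x))$ and
$$
S_n=\frac{P_nu_{n+1}-u_n}{h},\qquad Z_n=\nabla u_n,\qquad \bar Z_n=P_n\nabla u_{n+1}.
$$
The one-step error
$$
\mathrm{err}_n(x)=\frac{u_{n+1}(F_n(x))-u_n(x)-Z_n^T\sigma\Delta W_n}{h}-\phi(t_n,x,u_n,Z_n)
$$
has mean $m_n=S_n-\phi(t_n,x,u_n,Z_n)$. Let $V_n^e$ and $V_n^o$ be the variances of its even and odd parts in $\Delta W_n$.

The even part is the antithetic Shotgun error, which we consider on the uniform grid with inner step $h$. The two parts are uncorrelated, so the Un-EM, Shotgun and Multi-Shot population losses are exactly
$$
L_{\rm UEM}=\langle m^2\rangle,\qquad L^M_{\rm SG}=\Big\langle m^2+\frac{V^e}M\Big\rangle,\qquad L^M_{\rm SEM}=\Big\langle m^2+\frac{V^e+V^o}M\Big\rangle .
$$
The first formula holds for all group sizes $M_1,M_2$, and also for the debiased Shotgun loss.

For a fixed function with bounded smooth derivatives, $V^e$ tends to the known bias $\frac12\operatorname{Tr}[(\sigma^T\nabla^2v\,\sigma)^2]$, while $V^o=O(h)$. The odd part therefore looks negligible. Yet every candidate satisfies
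$$
hV_n^o\ge|\sigma^T(Z_n-\bar Z_n)|^2 \tag{2}
$$
(Lemma A.1). Thus $V^o$ ties the gradient supplied to $\phi$ to the gradient seen by the diffusion. Both debiasing and antithetic sampling discard this term.

## 4. Main Results

### 4.1 Variational limit

Add to a candidate a ripple whose height and wavelength are of order $h$. The gradient changes by order one, and so can the value of $\phi$. The Brownian step has the much larger size $\sqrt h$ and averages the ripple away, so the loss never sees its large Laplacian. The following formula describes the best possible use of such ripples.

Fix $v\in\mathcal V$, $\lambda\in[0,\infty)$ and $(t,x)$, and put $p=\nabla v(t,x)$. With infima over finite convex combinations, define
$$
\begin{aligned}
f(s,z)&=\big(s-\phi(t,x,v(t,x),z)\big)^2+\lambda|\sigma^T(z-p)|^2,\\
\psi(s)&=\inf\Big\{\sum_i\theta_if(s,z_i):\ z_i\in B,\ \sum_i\theta_iz_i=p\Big\},\\
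\Psi_\lambda(t,x)&=\inf\Big\{\sum_ka_k\psi(s_k):\ \sum_ka_ks_k=\mathcal Lv(t,x)\Big\}.
\end{aligned}
$$
Set $J_\lambda(v)=\int\Psi_\lambda\,d\pi$. We convexify first in $z$ and then in $s$. The joint convex envelope can be strictly smaller.

**Theorem 4.1 (Variational limit).** *As $h\to0$, let $L_h$ be one of the following:*

- *$L_{\rm UEM}$, with $\lambda=0$;*
- *$L^M_{\rm SG}$, with $M\to\infty$ and $\lambda=0$;*
- *$L^M_{\rm SEM}$, with $M\to\infty$ and $1/(Mh)\to\lambda\in[0,\infty]$.*

*Then, for every $v\in\mathcal V$:*

*(a) If $u^h\in\mathcal A_h$ and $\|u^h-v\|\to0$, then $\liminf L_h(u^h)\ge J_\lambda(v)$.*

*(b) There are $u^h\in\mathcal A_h$ converging uniformly to $v$ with $L_h(u^h)\to J_\lambda(v)$. Given any $\Lambda_h$ with $h\Lambda_h\to\infty$, they can be chosen with $|\nabla^2u_n^h|\le\Lambda_h$ for small $h$.*

The proof is in Appendix B.

### 4.2 Identification of the solution

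Define the quasiconvex and quasiconcave envelopes of the driver by
$$
\phi^-(t,x,y,p)=\min\max_i\phi(t,x,y,z_i),\qquad \phi^+(t,x,y,p)=\max\min_i\phi(t,x,y,z_i).
$$
The outer extrema run over $z_0,\dots,z_d\in B$ whose convex hull contains $p$. Clearly $\phi^-\le\phi\le\phi^+$.

**Theorem 4.2 (Exact criterion).** *For $v\in\mathcal V$, we have $J_0(v)=0$ if and only if*
$$
\phi^-(t,x,v,\nabla v)\le\mathcal Lv\le\phi^+(t,x,v,\nabla v)\quad\text{everywhere}. \tag{3}
$$
*For each loss in Theorem 4.1 with $\lambda=0$, the following are equivalent.*

1. *Condition* (F): *$\phi^-=\phi^+$ at $(t,x,u^*,\nabla u^*)$ for all $(t,x)$.*
2. *$L_h(u^h)\to0$ implies $\mathcal E(u^h)\to0$.*
3. *$L_h(u^h)\to0$ implies $u_0^h(x_0)\to u^*(0,x_0)$.*

Condition (F) holds for drivers affine in $z$. It also holds for nonlinear drivers that are monotone in a single linear form, such as $\tanh(b\cdot z)$. For $d\ge2$ it fails for every strictly convex driver, because moving either way along a direction orthogonal to a subgradient increases $\phi$. It fails likewise for strictly concave drivers.

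### 4.3 Sharp thresholds

Identification can be recovered by limiting either the curvature or the number of shots.

**Theorem 4.3 (Curvature threshold).** *For every driver, if $L_{\rm UEM}(u^h)\to0$ and $\sup_{n,x}|\nabla^2u_n^h|=O(1/h)$, then $\mathcal E(u^h)\to0$. If* (F) *fails, the bound $O(1/h)$ cannot be replaced by any $\Lambda_h$ with $h\Lambda_h\to\infty$.*

Let $\omega_h=\sup|S[u^*]-\mathcal Lu^*|+\sup|\bar Z[u^*]-\nabla u^*|$, which tends to zero.

**Proposition 4.4 (Cost of additional shots).** *For small $h$, all $M\ge1$ and all $u\in\mathcal A_h$,*
$$
\mathcal E(u)\le C\big[(1+Mh)L^M_{\rm SEM}(u)+\omega_h^2\big].
$$
*If* (F) *fails, the factor has the optimal order: whenever $Mh\to\kappa\in[1,\infty)$, some candidates have $\liminf\mathcal E\ge c>0$ and $\limsup L^M_{\rm SEM}\le C/\kappa$, with $c,C$ independent of $\kappa$.*

Theorems 4.2 and 4.3 and Proposition 4.4 are proved in Appendix C.

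## 5. Results on the HJB Benchmark

Let $\mu=0$, $\sigma=\sqrt2I$ and $\phi=|z|^2$. Assume that $g$ is smooth and not affine, that its derivatives of every positive order are bounded, and that $G:=\sup|\nabla g|<K$. The formula
$$
u^*(t,x)=-\ln\mathbb E\,e^{-g(x+\sqrt2W_{T-t})}
$$
shows that $|\nabla u^*|\le G$ and that all higher derivatives are bounded. Hence the standing assumption holds and $\omega_h=O(h)$. The usual choice $g=\ln((1+|x|^2)/2)$ has $G=1$.

### 5.1 Values compatible with zero loss

**Proposition 5.1.** *For $\lambda<\infty$,*
$$
\Psi_\lambda=\min_{0\le a\le K^2-|\nabla v|^2}\big\{(R_v-a)^2+2\lambda a\big\}.
$$

Until the upper constraint binds, this is a one-sided Huber loss. It equals $R_v^2$ for $R_v\le\lambda$ and $2\lambda R_v-\lambda^2$ beyond. At $\lambda=0$ it vanishes whenever $|\nabla v|^2\le\mathcal Lv\le K^2$. The unbiased loss thus enforces only one of the two inequalities that make up the PDE.

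**Theorem 5.2 (Attainable initial values).**

*(a) Fix any $N$ and any $a\in[G^2,K^2]$. There are $u^k\in\mathcal A_h$ with $L_{\rm UEM}(u^k)\to0$ and $u^k_0(x_0)\to\mathbb Eg(X_T)-aT$ as $k\to\infty$.*

*(b) As $h\to0$, the possible limits of $u_0^h(x_0)$ subject to $L_{\rm UEM}(u^h)\to0$ form exactly the interval*
$$
\big[\,\mathbb Eg(X_T)-K^2T,\ u^*(0,x_0)\,\big].
$$

For the usual benchmark with $d=100$, $T=1$ and $x_0=0$, the true value is about $4.59$. With $K=2$, the values in (a) fill an interval of length $3$ at every step size.

### 5.2 Shotgun and Multi-Shot minimizers

Seo et al. (2026) show that these two estimators have the same leading bias and variance. Their minimizers nevertheless behave differently. For $N\ge2$ both infima are positive, because $V^e_{N-1}$ depends only on $g$. The approximate minimizers below therefore exist.

**Theorem 5.3.** *There are $c,C,h_0>0$, independent of $M$, such that for $h\le h_0$ and $u\in\mathcal A_h$:*

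*(a) If $M\le h^{-2}$ and $L^M_{\rm SEM}(u)\le2\inf_{\mathcal A_h}L^M_{\rm SEM}$, then $\mathcal E(u)\le C(1/M+h)$.*

*(b) For every $M\ge1$, if $L^M_{\rm SG}(u)\le(1+c)\inf_{\mathcal A_h}L^M_{\rm SG}$, then $\|u-u^*\|\ge c$.*

In (b), ripples make the mean residual negligible on a large family of functions. The Hessian penalty then chooses within that family, however small its weight $1/M$ is. The proofs for this section are in Appendix D.

## 6. Conclusion

The variance term of the EM loss has two parts. The even part causes the known bias, and the odd part controls the gradient. Removing both replaces the PDE by the differential inclusion (3). We determined exactly when this inclusion still identifies the solution, together with the critical scales of curvature and shot count.

These results concern population losses over unrestricted smooth candidates with bounded gradient, and the $\Gamma$-limit is computed at classical targets. They do not contradict consistency for a fixed function, and they do not show that gradient descent on a given architecture finds the ripples. Theorem 4.3 is in fact consistent with the good accuracy reported for Un-EM-BSDE. Training dynamics and randomized Shotgun grids remain open.

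## Impact Statement

This theoretical work clarifies when a small training loss is evidence of an accurate PDE solution. We foresee no specific societal risk.

## A. Background

Constants are independent of $h$ and $M$. Under an expectation, a function indexed by $n$ is evaluated at $\hat X_n$ unless another argument is shown. Taylor's formula gives, for $v\in\mathcal V$ and uniformly in $n,x$,
$$
S[v]\to\mathcal Lv,\qquad \bar Z[v]\to\nabla v,\qquad V^e[v]\to\tfrac12\operatorname{Tr}[(\sigma^T\nabla^2v\,\sigma)^2],\qquad V^o[v]=O(1). \tag{4}
$$
For $n$ uniform on $\{0,\dots,N-1\}$, the law of $(t_n,\hat X_n)$ converges to $\pi$ and has bounded moments.

We use three classical facts about uniformly parabolic operators with bounded Hölder coefficients (Friedman, 1964, Chs. 1, 2, 9; Ladyzhenskaya et al., 1968, Ch. IV).

- The transition operator $\mathcal P_{t,s}$ has a positive density. Hence so does $\pi$.
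- $\|\nabla\mathcal P_{t,s}f\|_\infty\le C(s-t)^{-1/2}\|f\|_\infty$.
- Let $\zeta$ be the Duhamel solution of $\mathcal L\zeta=f$, $\zeta(T,\cdot)=0$. If $f$ is bounded, then $\zeta,\nabla\zeta$ are bounded and uniformly Hölder. If $f$ is also uniformly Hölder, the same holds for $\partial_t\zeta,\nabla^2\zeta$.

### A.1 One-step estimates

**Lemma A.1.** *Inequality (2) holds. Moreover, uniformly over $u\in\mathcal A_h$:*

*(i) $h\nabla S_n=\bar Z_n-Z_n+O(\sqrt h)$ almost everywhere, and $\operatorname{Lip}(\bar Z_n)\le C/\sqrt h$.*

*(ii) For $n\ge1$, the density $\varrho_n$ of $\hat X_n$ satisfies $\|\nabla\varrho_n\|_{L^1}\le C/\sqrt h$.*

*(iii) Let $H(t,x,\xi)$ be bounded, uniformly continuous and periodic in $\xi$, with mean $\bar H(t,x)$. Then $\mathbb EH(t_{n+1},F_n(x),F_n(x)/h)=\bar H(t_n,x)+o(1)$, uniformly in $n,x$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[\mathrm{err}_n(x)\Delta W_n]=\sigma^T(\bar Z_n-Z_n)(x)$. Only the odd part contributes, so Bessel's inequality gives (2).

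The Gaussian density $k_n(x,x')$ of $F_n(x)$ satisfies
$$
\int(|\nabla_xk_n|+|\nabla_{x'}k_n|)\,dx'\le C/\sqrt h.
$$
This proves (ii) and the Lipschitz bound in (i). The remaining claim in (i) follows from $\nabla P_nu_{n+1}=\mathbb E[(\nabla F_n)^T\nabla u_{n+1}(F_n)]$ and $\mathbb E|\nabla F_n-I|\le C\sqrt h$.

For (iii), freeze the first two arguments at $(t_n,x)$, at a cost $o(1)$. Shifting $F_n(x)$ by $h\xi$, for $\xi$ in a period cell, changes its law by $O(\sqrt h)$ in total variation. Averaging over these shifts gives the claim. ∎

### A.2 Stability

For $u\in\mathcal A_h$ and $v\in\mathcal V$, write $e=u-v$, $\delta S=S[u]-S[v]$ and $\delta\bar Z=\bar Z[u]-\bar Z[v]$. The variable $e_{n+1}(F_n(x))$ has mean $e_n+h\delta S_n$. As in the proof of (2), its variance is at least $h|\sigma^T\delta\bar Z_n|^2$. Therefore
$$
\mathbb Ee_n^2+c_0h\,\mathbb E|\delta\bar Z_n|^2\le\mathbb Ee_{n+1}^2+2h\,\mathbb E|e_n\delta S_n|. \tag{5}
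$$

**Lemma A.2.** *Suppose that*
$$
|S-\mathcal Lu^*|\le C_0\big(|u-u^*|+|\bar Z-\nabla u^*|\big)+\rho. \tag{6}
$$
*Then $\mathcal E(u)\le C(\|\rho\|^2+\omega_h^2)$ for small $h$, with $C$ depending on $C_0$.*

*Proof.* Take $v=u^*$. Young's inequality gives $2|e\,\delta S|\le Ce^2+c_0|\delta\bar Z|^2+\rho^2+\omega_h^2$. Hence (5) yields
$$
(1-Ch)\mathbb Ee_n^2\le\mathbb Ee_{n+1}^2+h(\mathbb E\rho_n^2+\omega_h^2).
$$
Iterate backward from $e_N=0$. ∎

Condition (6) always holds with $C_0=\operatorname{Lip}\phi$ and $\rho=|m|+C_0|Z-\bar Z|$. Thus
$$
\mathcal E(u)\le C\big(\|m\|^2+\|Z-\bar Z\|^2+\omega_h^2\big). \tag{7}
$$

### A.3 Convex combinations and laminates

**Lemma A.3.** *If $p\in B$ and $|p'|\le K-\gamma$, there is an affine map $A:B\to B$ with $Ap=p'$ and $|Az-z|\le2K|p-p'|/\gamma$.*

*Proof.* Assume $r=|p'-p|>0$. Put $b=p'+\gamma(p'-p)/r\in B$ and $Az=z+\frac r{r+\gamma}(b-z)$. ∎

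The next lemma is the classical laminate construction.

**Lemma A.4.** *Let $O$ be open and convex, and let $p=\sum_i\theta_iz_i$ be a convex combination of points of $O$. Let $U$ be bounded and open, and let $\epsilon>0$. There is $w\in C_c^\infty(U)$ with $|w|\le\epsilon$ and $p+\nabla w\in O$, such that $p+\nabla w=z_i$ on disjoint open sets $U_i\subset U$ with $|U_i|\ge(\theta_i-\epsilon)|U|$.*

*Proof.* Consider two points. If they coincide, split $U$ and take $w=0$. Otherwise let $\zeta$ be a slightly mollified periodic sawtooth, with slopes $\theta_2$ and $-\theta_1$ on fractions $\theta_1$ and $\theta_2$ of its period. Set
$$
w(x)=\delta\,\chi(x)\,\zeta\big((z_1-z_2)\cdot x/\delta\big),
$$
where $\chi\in C_c^\infty(U;[0,1])$ equals one on most of $U$. Then $p+\nabla w$ lies within $O(\delta)$ of the segment $[z_1,z_2]$, and small $\delta$ gives the claim.

For more points, first replace $z_2,z_3,\dots$ by their barycenter, and then apply induction inside $U_2$. ∎

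## B. Proof of Theorem 4.1

### B.1 Limit laws and the lower bound

The key fact is that gradient oscillations have mean zero even after conditioning on $S$. This is why the two convex envelopes are taken one after the other.

**Lemma B.1.** *Suppose that $h\to0$ and $L_{\rm UEM}(u^h)$ is bounded. For uniform $n$, the laws of*
$$
(t_n,\hat X_n,u_n^h,\bar Z_n,S_n,Z_n)
$$
*are tight. Every limit $(t,X,Y,\bar Z,S,Z)$ satisfies*
$$
\mathbb E[Z\mid t,X,Y,\bar Z,S]=\bar Z. \tag{8}
$$
*If also $\|u^h-v\|\to0$ with $v\in\mathcal V$, then*
$$
Y=v(t,X),\qquad\bar Z=\nabla v(t,X),\qquad\mathbb E[S\mid t,X]=\mathcal Lv(t,X). \tag{9}
$$

*Proof.* Since $|Z-\bar Z|\le2K$, estimate (7) bounds $\|u^h\|$. Then $S=m+\phi$ is bounded in $L^2$ as well, which gives tightness.

Let $\vartheta(t,x,y,p,s)$ be smooth and compactly supported, and let $\Theta$ be its primitive in $s$ from $-\infty$. Put
$$
\Phi_n(x)=\Theta(t_n,x,u_n^h(x),\bar Z_n(x),S_n(x)).
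$$
These functions are uniformly bounded. By the chain rule and Lemma A.1(i),
$$
h\nabla\Phi_n=\vartheta\,(\bar Z_n-Z_n)+O(\sqrt h).
$$
For $n\ge1$, integration by parts and Lemma A.1(ii) give $\mathbb E[h\nabla\Phi_n]=O(\sqrt h)$. The index $n=0$ has weight $1/N$. Thus $\langle\vartheta\,(\bar Z-Z)\rangle\to0$, which proves (8).

Now let $\|e\|=\|u^h-v\|\to0$. Summing (5) gives
$$
\max_n\mathbb Ee_n^2+\|\delta\bar Z\|^2\le C\|e\|\,\|\delta S\|\to0 .
$$
With (4), this proves the first two identities in (9).

For the third, let $\chi(t,x)$ be bounded and Lipschitz, and split the grid into time blocks of length about $\epsilon$. Freezing $\chi(t_n,\hat X_n)$ at the start of each block changes $\langle\chi\,\delta S\rangle$ by $O(\sqrt\epsilon)$. Since $h\delta S_n$ is the conditional mean of $e_{n+1}(\hat X_{n+1})-e_n(\hat X_n)$ given the past, each frozen block sum telescopes and tends to zero. Hence $\langle\chi\,\delta S\rangle\to0$. The $L^2$ bound on $S$ allows passage to the limit. ∎

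*Proof of Theorem 4.1(a).* We may pass to a subsequence that realizes a finite lower limit and has a limit law. Put $\lambda_h=1/(Mh)$ for Multi-Shot EM and $\lambda_h=0$ otherwise. By (2),
$$
L_h(u^h)\ge\big\langle m^2+\lambda_h|\sigma^T(Z-\bar Z)|^2\big\rangle .
$$
If $\lambda<\infty$, the portmanteau theorem and (9) give $\liminf L_h(u^h)\ge\mathbb Ef(S,Z)$, with $f$ taken at $(t,X)$.

Condition on $(t,X,S)$. By (8), the conditional mean of $Z$ is $\nabla v$. The conditional mean of $(Z,f(S,Z))$ lies in the convex hull of the compact graph of $f(S,\cdot)$. Hence $\mathbb Ef(S,Z)\ge\mathbb E\psi(S)$. Conditioning on $(t,X)$ and applying Jensen's inequality to the convex envelope of $\psi$ gives $\mathbb E\psi(S)\ge J_\lambda(v)$.

If $\lambda=\infty$, then $Z=\bar Z=\nabla v$ in the limit. Jensen's inequality in $S$ gives the lower bound $J_\infty(v)$. ∎

### B.2 Recovery sequence

*Proof of Theorem 4.1(b).* For $\lambda=\infty$, take $u^h=v$ and use (4). Assume now that $\lambda<\infty$, and fix $\eta>0$.

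**Step 1: continuity of $\Psi_\lambda$.** Both $v-u^*$ and $\mathcal Lu^*$ are bounded, so $\phi(t,x,v,z)$ is bounded for $z\in B$. Thus $\psi(s)\ge s^2/2-C$.

Let $\psi,\psi'$ correspond to nearby points $(t,x),(t',x')$. Transporting convex combinations by Lemma A.3 gives $|\psi(s)-\psi'(s)|\le o(1)(1+|s|)$. Hence $(1+\psi')/(1+\psi)\to1$ uniformly in $s$, and the same holds for their convex envelopes. Finite convex functions are continuous, so $\Psi_\lambda$ is continuous.

**Step 2: a periodic profile.** Fix $(t,x)$ and put $r=\mathcal Lv(t,x)$. We construct a smooth, mean-zero function $q(\xi)$, periodic with an integer period, such that
$$
|p+\nabla q|<K,\qquad \operatorname{mean}_\xi f(r-q,\,p+\nabla q)<\Psi_\lambda+\eta. \tag{10}
$$
Choose convex combinations $r=\sum_ka_ks_k$ and $p=\sum_i\theta_{ki}z_{ki}$ with
$$
\sum_{k,i}a_k\theta_{ki}f(s_k,z_{ki})<\Psi_\lambda+\eta .
$$
Shrinking toward $p$, we may assume $|z_{ki}|<K$.

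Mollifying a step function gives a $1$-periodic, mean-zero function $\beta$ with $|\beta|\le\max_k|r-s_k|$, equal to $r-s_k$ on an interval of length nearly $a_k$. For a large integer $\ell$, we have $|p+\nabla_\xi[\beta(\xi_1/\ell)]|<K$.

In the slab of $(0,\ell)^d$ corresponding to the $k$th interval, add to $\beta(\xi_1/\ell)$ the laminate of Lemma A.4 for $(\theta_{ki},z_{ki})_i$. Extend periodically and subtract the mean. The laminate heights and the exceptional volume fraction can be made arbitrarily small while the integrand stays bounded. This gives (10).

**Step 3: localization.** By Step 1, the same $q$ satisfies (10) in a neighborhood of $(t,x)$. Choose a compact box in $(0,T)\times\mathbb R^d$ of $\pi$-measure at least $1-\eta$. Subdivide it into finitely many boxes $Q_j$, on each of which one profile $q_j$ satisfies (10). For cutoffs $\chi_j\in C_c^\infty(\operatorname{int}Q_j;[0,1])$, define
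$$
w(t,x,\xi)=\sum_j\chi_j(t,x)q_j(\xi),\qquad u_n^h(x)=v(t_n,x)+h\,w(t_n,x,x/h).
$$
Then $\nabla u^h=\nabla v+\nabla_\xi w+O(h)$. By convexity and the strict inequality in (10), $u^h\in\mathcal A_h$ for small $h$. Moreover,
$$
|u^h-v|\le C_\eta h,\qquad|\nabla^2u^h|\le C_\eta/h. \tag{11}
$$

**Step 4: evaluation of the loss.** Since $w$ has mean zero in $\xi$, Lemma A.1(iii) gives $S[u^h]=\mathcal Lv-w+o(1)$ uniformly. The centered one-step error equals
$$
-(\nabla_\xi w)^T\sigma\Delta W_n/h+O_{L^2}(1),
$$
and the first term is odd. Hence $V^e=O(1)$ and $hV^o=|\sigma^T\nabla_\xi w|^2+o(1)$. For each of the three losses, a second use of Lemma A.1(iii) yields
$$
L_h(u^h)\longrightarrow\int\operatorname{mean}_\xi f(\mathcal Lv-w,\,\nabla v+\nabla_\xi w)\,d\pi .
$$
Where some $\chi_j=1$, the integrand is at most $\Psi_\lambda+\eta$. Outside the boxes it is the bounded function $R_v^2$. Since the profiles are already fixed, we can choose the cutoffs so that the remaining region contributes at most $\eta$. The limit is therefore at most $J_\lambda(v)+C\eta$.

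Finally, let $\eta\to0$ slowly enough with $h$. By (11), this preserves uniform convergence and gives $C_\eta\le h\Lambda_h$. Part (a) supplies the matching lower bound. ∎

## C. Proofs of Theorems 4.2 and 4.3 and Proposition 4.4

**Lemma C.1.** *Suppressing $(t,x,y)$, we have*
$$
s\in[\phi^-(p),\phi^+(p)]\iff p\in\operatorname{conv}\{z\in B:\phi(z)=s\}. \tag{12}
$$
*If $\alpha=(t,x,y,p)$ and $\alpha'=(t',x',y',p')$ with $p\in B$ and $|p'|\le K-\gamma$, then*
$$
\phi^+(\alpha)\le\phi^+(\alpha')+C_\gamma|\alpha-\alpha'|,\qquad\phi^-(\alpha)\ge\phi^-(\alpha')-C_\gamma|\alpha-\alpha'|. \tag{13}
$$
*In particular, $\phi^\pm$ are continuous for $|p|<K$.*

*Proof.* The implication from right to left follows from Carathéodory's theorem. Conversely, suppose $\phi(p)<s\le\phi^+(p)$, and write $p=\sum\theta_iz_i$ with $\phi(z_i)\ge s$. Choose $b_i\in(0,1]$ with $\phi(p+b_i(z_i-p))=s$. These new points average to $p$ with weights proportional to $\theta_i/b_i$. The case $s<\phi(p)$ is symmetric, and $s=\phi(p)$ is trivial.

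For (13), transport an optimal convex combination by Lemma A.3. ∎

**Lemma C.2.** *Suppose that $L_{\rm UEM}(u^h)\to0$ and that, for some constant $C_0$, every limit law satisfies*
$$
|S-\mathcal Lu^*|\le C_0\big(|Y-u^*|+|\bar Z-\nabla u^*|\big)\quad\text{almost surely}. \tag{14}
$$
*Then $\mathcal E(u^h)\to0$.*

*Proof.* We may assume $C_0\ge\operatorname{Lip}\phi$. Let $\rho\ge0$ be the smallest function for which (6) holds. It is a continuous function of the variables in Lemma B.1, so (14) shows that it tends to zero in probability. Also $\rho\le|m|+2KC_0$ and $\|m\|\to0$. Hence $\|\rho\|\to0$, and Lemma A.2 applies. ∎

*Proof of Theorem 4.2.* Let $\lambda=0$. The infimum defining $\psi$ is attained, so by (12) the zero set of $\psi$ is $[\phi^-,\phi^+]$. The function $\psi$ is continuous, nonnegative and grows quadratically. Its convex envelope therefore has the same interval as zero set. Since $\Psi_0$ is continuous and $\pi$ has a positive density, $J_0(v)=0$ is equivalent to (3).

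**1 implies 2.** We have $L_{\rm UEM}\le L_h\to0$, so every limit law satisfies $S=\phi(t,X,Y,Z)$. Given $(t,X,Y,\bar Z,S)$, the variable $Z$ therefore lies in one level set of $\phi$, and by (8) it has mean $\bar Z$. Thus (12) gives
$$
\phi^-(t,X,Y,\bar Z)\le S\le\phi^+(t,X,Y,\bar Z).
$$
Under (F), both envelopes equal $\mathcal Lu^*$ along $u^*$. Now (13) gives (14), and Lemma C.2 applies.

**2 implies 3.** This is immediate.

**3 implies 1.** Suppose (F) fails, say $\phi^+>\phi$ somewhere along $u^*$. By continuity, this inequality holds on the support of some nonzero $0\le\chi\in C_c^\infty((0,T)\times\mathbb R^d)$. We solve
$$
\mathcal Lv=\phi(t,x,v,\nabla v)+\epsilon\chi,\qquad v(T,\cdot)=g.
$$
Extend $\phi$ in $z$ by projection onto $B$, and write $v=u^*+\zeta$. The equation becomes $\mathcal L\zeta=H(t,x,\zeta,\nabla\zeta)+\epsilon\chi$, where $H$ is Lipschitz in its last two arguments and vanishes when they do.

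By the gradient bound on $\mathcal P_{t,s}$, Duhamel's formula defines a contraction for the supremum of $|\zeta|+|\nabla\zeta|$ with an exponential weight in time. Its fixed point satisfies $|\zeta|+|\nabla\zeta|\le C\epsilon$. The source is bounded, so $\zeta$ and $\nabla\zeta$ are Hölder. So is $\nabla u^*$, because $\partial_tu^*$ and $\nabla^2u^*$ are bounded. The source is therefore Hölder, and $v\in\mathcal V$ for small $\epsilon$.

By continuity of $\phi^+$, the function $v$ satisfies (3) for small $\epsilon>0$. Linearizing gives $\mathcal L\zeta-b\cdot\nabla\zeta-a\zeta=\epsilon\chi$ with bounded measurable $a,b$. By Girsanov's theorem and Itô's formula, there is an equivalent measure $\mathbb Q$ under which
$$
\zeta(0,x_0)=-\epsilon\,\mathbb E^{\mathbb Q}\int_0^Te^{-\int_0^ta(s,X_s)ds}\chi(t,X_t)\,dt<0 .
$$
Theorem 4.1(b) now gives candidates with vanishing loss and a wrong limiting initial value. If instead $\phi^-<\phi$, replace $\epsilon$ by $-\epsilon$. ∎

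*Proof of Theorem 4.3.* Sharpness follows by applying Theorem 4.1(b) to the function $v$ just constructed. For convergence, consider the random functions
$$
\mathsf S(\xi)=S_n(\hat X_n+h\xi),\qquad\mathsf Z(\xi)=Z_n(\hat X_n+h\xi).
$$
They are uniformly Lipschitz, by Lemma A.1(i) and the Hessian bound. Hence they are tight for locally uniform convergence, jointly with the variables of Lemma B.1. Lemma A.1(i) also gives
$$
\nabla\mathsf S(\xi)=\bar Z_n(\hat X_n)-\mathsf Z(\xi)+O\big(\sqrt h(1+|\xi|)\big).
$$
For fixed $\xi$ and $n\ge1$, the laws of $\hat X_n+h\xi$ and $\hat X_n$ differ by $O(\sqrt h)$ in total variation, by Lemma A.1(ii). Thus $m_n(\hat X_n+h\xi)\to0$ in probability. By continuity in $\xi$, every joint limit almost surely satisfies
$$
\nabla\mathsf S=\bar Z-\mathsf Z,\qquad\mathsf S=\phi(t,X,Y,\mathsf Z)\qquad\text{on }\mathbb R^d.
$$
In particular, $\mathsf S$ is bounded and $C^1$.

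Let $\xi_\epsilon$ maximize $\mathsf S(\xi)-\epsilon\sqrt{1+|\xi|^2}$. Then $|\nabla\mathsf S(\xi_\epsilon)|\le\epsilon$ and $\mathsf S(\xi_\epsilon)\to\sup\mathsf S$, so $\sup\mathsf S=\phi(t,X,Y,\bar Z)$. The infimum has the same value by the same argument. Hence $S=\mathsf S(0)=\phi(t,X,Y,\bar Z)$. This implies (14), and Lemma C.2 concludes the proof. ∎

*Proof of Proposition 4.4.* By (2), $c_0\|Z-\bar Z\|^2\le MhL^M_{\rm SEM}$. Insert this in (7).

If (F) fails, take the function $v$ from the proof of Theorem 4.2. By (12), $\nabla v$ is a convex combination of points at which $\phi=\mathcal Lv$. Hence $\Psi_\lambda\le C\lambda$. Apply Theorem 4.1(b) with $\lambda=1/\kappa$. ∎

## D. Proofs for the HJB Benchmark

*Proof of Proposition 5.1.* For a convex combination with mean $p$, put
$$
a=\sum\theta_i|z_i-p|^2=\sum\theta_i|z_i|^2-|p|^2\in[0,K^2-|p|^2].
$$
Jensen's inequality gives $\sum\theta_if(s,z_i)\ge(s-|p|^2-a)^2+2\lambda a$. Equality holds for the endpoints of a chord through $p$ of the sphere $|z|^2=|p|^2+a$. Thus $\psi(s)$ is the minimum of this expression over $a$. That minimum is already convex in $s$. ∎

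**Lemma D.1.** *Fix $h$. Suppose that $v\in\mathcal V$ satisfies $|\nabla v_n|^2\le S_n[v]\le K^2$ for all $n<N$ and all $x$. Then there are $u^k\in\mathcal A_h$ converging uniformly to $v$, with $L_{\rm UEM}(u^k)\to0$ and $\langle V^e[u^k]\rangle\to\langle V^e[v]\rangle$.*

*Proof.* Take $0<\eta<K^2-\sup|\nabla v|^2$, and put $s_n=\min(S_n[v],K^2-\eta)\ge|\nabla v_n|^2$.

For $1\le n<N$, tile a large cube by small cubes. At the center of each, $\nabla v_n$ is a convex combination of points of the sphere $|z|^2=s_n$. Add the corresponding laminate, with height at most $\eta h$ and $O=\{|z|^2<K^2-\eta/2\}$. For fine tilings the resulting gradient stays in $B$. Since $\hat X_n$ has a density, we can arrange that
$$
\big||\nabla u_n|^2-S_n[v]\big|\le2\eta
$$
outside a set of probability $\eta$. For $n=0$, use one laminate with small support, translated so that $x_0$ lies in one of the sets $U_i$.

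These changes alter $S$ and the centered even part of the error by at most $2\eta$. On the exceptional set, $m$ remains bounded. Let $\eta\to0$. ∎

*Proof of Theorem 5.2.* The function
$$
v^a(t,x)=\mathbb Eg(x+\sqrt2W_{T-t})-a(T-t)
$$
satisfies $|\nabla v^a|\le G$ and $S[v^a]=\mathcal Lv^a=a$. Lemma D.1 proves (a).

Every convex combination $v$ of $u^*$ and $v^{K^2}$ satisfies $|\nabla v|^2\le\mathcal Lv\le K^2$. By Proposition 5.1 and Theorem 4.1(b), every point of the interval in (b) is attained.

Conversely, suppose $\|m\|\to0$. Telescoping gives
$$
u_0^h(x_0)=\mathbb Eg(X_T)-T\langle S\rangle\ge\mathbb Eg(X_T)-TK^2-T\|m\| .
$$
For the upper bound, each limit law has $S=|Z|^2$, so (8) and Jensen's inequality give $S\ge|\bar Z|^2$. As in Lemma C.2, $\rho=(|\bar Z|^2-S)_+$ satisfies $\|\rho\|\to0$. With differences taken relative to $u^*$, convexity gives
$$
H:=\delta S-2\nabla u^*\cdot\delta\bar Z\ge-\rho-C\omega_h,\qquad\|H\|\le C.
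$$
Set $D_0=1$ and $D_{n+1}=D_n(1-\sqrt2\,\nabla u_n^*(\hat X_n)\cdot\Delta W_n)$. Gaussian integration by parts gives $\mathbb E[D_{n+1}e_{n+1}]=\mathbb E[D_n(e_n+hH_n)]$. Hence
$$
-e_0(x_0)=h\sum_{n<N}\mathbb E[D_nH_n].
$$
We have $\mathbb ED_n^4\le(1+Ch)^n\le C$ and $\mathbb P(\min_nD_n<0)\le Ne^{-1/(4K^2h)}$. The negative parts of $D_n$ therefore tend to zero in $L^2$, uniformly in $n$. It follows that $-e_0(x_0)\ge-o(1)$. ∎

*Proof of Theorem 5.3.* For (a), (4) gives $L^M_{\rm SEM}(u^*)\le C(h^2+1/M)$. By Proposition 4.4 and $M\le h^{-2}$,
$$
\mathcal E(u)\le C(1+Mh)(h^2+1/M)\le C'(1/M+h).
$$

For (b), let $\mathcal H(v)=2\int|\nabla^2v|^2d\pi$, with the Frobenius norm. By (4), $\langle V^e[v]\rangle\to\mathcal H(v)$.

We first lower $\mathcal H$ by shrinking $u^*$, as in Proposition 3.1 of Zhao & Long (2026). Since $g$ is not affine, some $0\le\beta\in C_c^\infty(0,T)$ has $\int\beta|\nabla^2u^*|^2d\pi>0$. For a sufficiently wide spatial cutoff $\chi$, the function $\varphi=-\beta\chi u^*$ satisfies $\int\nabla^2u^*:\nabla^2\varphi\,d\pi<0$. Put
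$$
v=u^*+\epsilon\varphi-A\epsilon(T-t).
$$
Choose $A$ large and then $\epsilon$ small. This gives $v\in\mathcal V$ with
$$
R_v\ge\epsilon,\qquad\sup\mathcal Lv<K^2,\qquad4\delta:=\mathcal H(u^*)-\mathcal H(v)>0.
$$
For small $h$, Lemma D.1 applies to $v$. Hence $M\inf L^M_{\rm SG}\le\langle V^e[v]\rangle$ for every $M$. If $c$ and $h_0$ are small, every $u$ in (b) satisfies
$$
\langle V^e[u]\rangle\le(1+c)\langle V^e[v]\rangle\le\mathcal H(u^*)-3\delta. \tag{15}
$$

On the other hand, projection onto second-order Hermite polynomials gives $V_n^e[u]\ge2|\nabla^2P_nu_{n+1}|^2$. Choose a smooth matrix field $\Theta$, compactly supported in $(0,T)\times\mathbb R^d$, with $2\int|\Theta-\nabla^2u^*|^2d\pi\le\delta$. Then
$$
\langle V^e[u]\rangle\ge\big\langle4\Theta:\nabla^2P_nu_{n+1}-2|\Theta|^2\big\rangle .
$$
With $u^*$ in place of $u$, the right side is at least $\mathcal H(u^*)-2\delta$ for small $h$.

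Let $e=u-u^*$. Here $\varrho_n$ is an exact Gaussian density, so $|\nabla^2(\Theta\varrho_n)|\le C\varrho_n$ uniformly in $n$ and $h$. Two integrations by parts, together with $e_N=0$, give
$$
\big|\langle\Theta:\nabla^2P_ne_{n+1}\rangle\big|\le C\langle|P_ne_{n+1}|\rangle\le C\|e\| .
$$
Thus $\langle V^e[u]\rangle\ge\mathcal H(u^*)-2\delta-C\|e\|$. Comparison with (15) yields $\|e\|\ge\delta/C$, independently of $M$ and $h$. Decreasing $c$ if necessary completes the proof. ∎
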